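# On the Sign Rigidity of Hadamard Matrices and the Dimension of Their Large Margin Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many signs of a matrix must be reversed before it can be represented by half spaces in dimension $r$. For every $N\times N$ Hadamard matrix and $\log^6N\le r\le N^{0.49}$, we prove the lower bound
$$\Omega\Big(\frac{N^2\log N}{r}\Big(\frac{\log N}{\log r}\Big)^{1/6}\Big).$$
The best bound previously known to us in this range is $\Omega(N^2/r)$. The proof uses only the spectral norm of the matrix. We also show that the Sylvester–Hadamard matrix of order $N=2^n$, $n$ even, has arrangements of dimension $O(3^{n/2}/\varepsilon)$ whose minimal margin is at least $1-\varepsilon$ times the optimum.

## 1 Introduction

A linear classifier is usually allowed some mistakes. A lower bound on the dimension of a feature space is therefore more informative if it survives the reversal of some labels. Forster and Simon [6] formalized this requirement as a variant of matrix rigidity.

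**Definition 1.** A *linear arrangement* of dimension $d$ for $M\in\{-1,+1\}^{m\times n}$ consists of unit vectors $u_x,v_y\in\mathbb R^d$ with $M_{x,y}\langle u_x,v_y\rangle>0$ for all $x,y$. The smallest of these numbers is its *minimal margin*. The *sign rigidity* $\widetilde{\mathcal R}_M(r)$ is the least number of positions with $\operatorname{sign}W_{x,y}\ne M_{x,y}$, taken over all real matrices $W$ of rank at most $r$.

The ordinary rigidity $\mathcal R_M(r)$ counts the positions with $W_{x,y}\neq M_{x,y}$, so it is at least as large. A lower bound on sign rigidity must cope with matrices $W$ whose entries have arbitrary magnitudes.

Let $H$ be an $N\times N$ Hadamard matrix, that is, a sign matrix with orthogonal rows. Forster [5] showed that its arrangements need dimension at least $\sqrt N$. For $r\le\sqrt N/2$, Forster and Simon deduced $\widetilde{\mathcal R}_H(r)=\Omega(N^2/r^2)$. A theorem of Razborov and Sherstov [13] gives $\Omega(N^2/r)$, as observed by Alman and Williams [2], who asked whether this can be improved. They also showed that a polynomial improvement for the Sylvester matrix, at $r=N^{\Omega(1)}$, would give exponential lower bounds for depth-two threshold circuits.

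For ordinary rigidity, Kashin and Razborov [9] proved $\Omega(N^2/r)$ for all Hadamard matrices. The classical bound for explicit matrices is $\Omega((N^2/r)\log(N/r))$ [7, 14]. Recent papers go beyond it for particular matrices [1, 16, 17], but their bounds concern exact entries and do not imply sign rigidity.

In Section 3, we improve the $N^2/r$ bound on sign rigidity by a factor of order $\log N\,(\log N/\log r)^{1/6}$, for $\log^6N\le r\le N^{0.49}$. If also $r=N^{o(1)}$, every Hadamard matrix thus exceeds the classical rigidity bound by an unbounded factor, even when sign-preserving changes are free. In Section 4, we show that the dimension $3^{n/2}$ achieved in [6] for Sylvester matrices suffices, up to a constant factor, for an almost optimal margin. Section 5 lists some remaining questions.

## 2 Preliminaries

Logarithms are binary. The symbols $\mathbb E_x$ and $\mathbb E_y$ denote uniform averages over rows and columns. The *measure* of a set of columns is the fraction of columns it contains. Put $\lambda=\|M\|/\sqrt{mn}$, where $\|M\|$ is the spectral norm. Applying the definition of this norm coordinatewise gives
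$$\mathbb E_x\big\|\mathbb E_yM_{x,y}\beta_y\big\|^2\le\lambda^2\,\mathbb E_y\|\beta_y\|^2\tag{1}$$
for arbitrary vectors $\beta_y$ in a Euclidean space. We need three published results.

**Theorem 1 (Forster [5]).** *Let $v_1,\dots,v_n\in\mathbb R^r$, $n\ge r$, be such that any $r$ of them are linearly independent. For some invertible $A$, the vectors $v'_y=Av_y/\|Av_y\|$ satisfy $\mathbb E_y v'_yv_y'^\top=I/r$.*

**Theorem 2 (Grothendieck's inequality, see [10]).** *For every real matrix $A$ and all unit vectors $a_x,b_y$, there are signs $\alpha_x,\beta_y$ with $\sum A_{x,y}\alpha_x\beta_y\ge\frac12\sum A_{x,y}\langle a_x,b_y\rangle$.*

**Theorem 3 (Haussler and Welzl [8]).** *Let $0<\delta\le1/2$. For a finite set system of VC-dimension $d$, some set of $O((d/\delta)\log(d/\delta))$ points meets every member of measure greater than $\delta$.*

We also use two standard facts. Boolean combinations of six affine half spaces in $\mathbb R^r$ have VC-dimension $O(r)$. A family of $q$ affine functions on $\mathbb R^k$ produces at most $(2q+1)^k$ sign vectors in $\{-1,0,1\}^q$.

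## 3 An Improved Lower Bound on Sign Rigidity

Write $F=\sqrt{mn}/\|M\|$ for Forster's lower bound on the dimension. For $r\le F/2$, Corollary 2 of [6] gives $\widetilde{\mathcal R}_M(r)=\Omega(mn/r^2)$. We prove the following.

**Theorem 4.** *There is a constant $c>0$ such that, for every $M\in\{-1,+1\}^{m\times n}$ and every integer $2\le r\le F/2$,*
$$\widetilde{\mathcal R}_M(r)\ \ge\ c\,\frac{mn}{r}\,\min\Big\{r^{1/5},\ \log\frac Fr\cdot\Big(\frac{\log F}{\log r}\Big)^{1/6}\Big\}.$$

The plan is to show that the wrong signs are unevenly distributed. Reweighting rows and columns then lowers their density, at the price of a constant factor in $\lambda$. This can be repeated about $\log(F/r)$ times, so the initial density must have been large.

Density decrements driven by discrepancy were used for low-rank matrices by Sudakov and Tomon [15]. Forster's theorem is combined with a density increment in [4]. The main new step here is Lemma 5.

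Fix $r$. An *instance* consists of a sign matrix $M$ with at least $r$ columns, a set $Q$ of positions, and vectors $u_x,v_y\in\mathbb R^r$ with $M_{x,y}\langle u_x,v_y\rangle>0$ outside $Q$. Let $\chi$ be the indicator of $Q$, let $\varepsilon$ be its density, and put $K=r\varepsilon$.

Small perturbations preserve the strict inequalities. We may therefore put the $v_y$ in general position, apply Theorem 1, and replace $u_x$ by a positive multiple of $(A^\top)^{-1}u_x$. Without changing $M$ or $Q$, we shall always assume
$$\|u_x\|=\|v_y\|=1,\qquad \mathbb E_yv_yv_y^\top=I/r.\tag{2}$$

Functions on the columns carry the norm $\|f\|=(\mathbb E_zf(z)^2)^{1/2}$. Define
$$b_y(z)=\sqrt r\,|\langle v_y,v_z\rangle|,\qquad \xi_x=r\,\big\|\mathbb E_y(\chi(x,y)-\varepsilon)\,b_y\big\|,\qquad \Delta=\mathbb E_x\xi_x .$$
By (2), $\|b_y\|=1$, and $\mathbb E_yb_y(z)\le1$ for every $z$. The number $\Delta$ measures how unevenly $Q$ is distributed.

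**Lemma 1.** *Every instance yields another instance with parameters $K'\le K-\Delta/18$ and $\lambda'\le3\lambda$.*

*Proof.* Theorem 2 gives signs with $\mathbb E_{x,y}(\chi-\varepsilon)\alpha_x\beta_y\ge\Delta/(2r)$. For $\omega=\pm1$, put $p_x=2+\omega\alpha_x$ and $q_y=2-\omega\beta_y$. Since $\chi-\varepsilon$ has mean zero, averaging over $\omega$ shows that one choice satisfies
$$\mathbb E_{x,y}(\chi-\varepsilon)p_xq_y\le-\Delta/(2r).$$
Take $p_x$ copies of row $x$ and $q_y$ copies of column $y$. As $p_xq_y\le9$, the density of $Q$ drops by at least $\Delta/(18r)$. The spectral norm grows by a factor of at most 3, and the numbers of rows and columns do not decrease. •

To bound $\Delta$ from below, we assign to each nonnegative function $f$ on the columns the potential
$$\Phi(f)=\big\|\big(r\,\mathbb E_yf(y)b_y-2K\big)_+\big\|,$$
where the positive part is taken pointwise. A function $s$ with values in $[-1,1]$ is *consistent with row $x$* if $s(y)\langle u_x,v_y\rangle\ge0$ for all $y$.

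**Lemma 2.** *Let $f,f'\ge0$.*

(a) $|\Phi(f)-\Phi(f')|\le r\,\mathbb E_y|f-f'|$ *and* $\Phi(f+f')^2\ge\Phi(f)^2+\Phi(f')^2$.

(b) *Let $\Pi$ be an orthogonal projection of rank $k$ in $\mathbb R^r$, and let $\ell(y)=\|\Pi v_y\|$. Then $r\,\mathbb E_y\ell^2=k$ and*
$$r\,\mathbb E_yf\ell\le\sqrt k\,\Phi(f)+2K\sqrt r\,\mathbb E_y\ell .$$

(c) *If $s$ is consistent with row $x$, then*
$$\mathbb E_y|s|\le2\,\mathbb E_y\chi(x,y)+|\mathbb E_yM_{x,y}s(y)|,\qquad \Phi(|s|)\le2\xi_x+r\,\|\mathbb E_yM_{x,y}s(y)b_y\|.$$

*Proof.* The first claim of (a) follows from $\|b_y\|=1$. The second follows from $(a+a'-2K)_+\ge(a-2K)_++(a'-2K)_+$ for $a,a'\ge0$.

In (b), the identity is immediate from (2). Also by (2),
$$\ell(y)=\big\|r\,\mathbb E_z\langle v_y,v_z\rangle\Pi v_z\big\|\le\sqrt r\,\mathbb E_zb_y(z)\ell(z).$$
Multiply by $rf(y)$ and average over $y$. The Cauchy–Schwarz inequality bounds the result by $\sqrt r\,(\|\ell\|\,\Phi(f)+2K\,\mathbb E_z\ell)$.

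For (c), consistency gives $|s(y)|\le M_{x,y}s(y)+2\chi(x,y)$. Averaging proves the first bound. Multiplying by the nonnegative function $rb_y$ before averaging gives, pointwise,
$$r\,\mathbb E_y|s(y)|b_y\le r\,\mathbb E_yM_{x,y}s(y)b_y+2r\,\mathbb E_y(\chi(x,y)-\varepsilon)b_y+2K.$$
This proves the second bound. •

Put $c_0=10^{-6}$. The next lemma already suffices to gain a logarithmic factor. Its first assertion is essentially the known bound [13, 2].

**Lemma 3.** *Every instance has $K\ge(1-r\lambda)/2$. If $r\lambda\le1/4$ and $K\le c_0r^{1/5}$, then $\Delta\ge1/4$.*

*Proof.* The function $t_x(y)=\langle u_x,v_y\rangle$ is consistent with row $x$. Apply (1) to $\beta_y=v_y$ and to $\beta_y=v_y\otimes b_y$. Since $u_x$ is a unit vector, Lemma 2(c) gives
$$\mathbb E_{x,y}|t_x|\le2\varepsilon+\lambda,\qquad\mathbb E_x\Phi(|t_x|)\le2\Delta+r\lambda .$$
The first assertion follows from $\mathbb E_y|t_x|\ge\mathbb E_yt_x^2=1/r$.

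Now use Lemma 2(b) with the projection onto $u_x$ and $f=\ell=|t_x|$. Averaging over $x$ yields
$$1\le2\Delta+r\lambda+2K(2K+r\lambda)/\sqrt r.$$
Under the hypotheses, each of the last two terms is at most $1/4$. •

To gain more, we look for consistent functions of larger potential. They must come from a short list, so that they remain almost uncorrelated with $M$. The length of the following list does not depend on the magnitudes of the vectors involved. Put $\delta=r^{-4}$.

**Lemma 4.** *Let $V\subset\mathbb R^r$ be a subspace of dimension less than $k$, and let $2\le B\le r$. There is a list of $r^{O(k+B^2)}$ pairs $(\pi,g)$ of functions on the columns, with values in $\{-1,0,1\}$ and $[-2,2]$ respectively, that has the following property.*

*For $u\notin V$, write $u/\operatorname{dist}(u,V)=w+e$ with $w\in V$ and $e\perp V$, and let $f(y)=\langle w+e,v_y\rangle$. Then there is a listed pair such that every $y$ outside an exceptional set of measure at most $2\delta$ satisfies one of the following:*

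(i) $\pi(y)=\operatorname{sign}f(y)\ne0$;

(ii) $\pi(y)=0$, $\ |f(y)|\le1/B$, *and* $\ |f(y)-g(y)-\langle e,v_y\rangle|\le\delta$.

*Proof.* By Theorem 3, there is a set $J$ of $r^{O(1)}$ columns that meets every set of columns which has measure greater than $\delta$ and is defined by at most six affine inequalities in $v_y$. Let $[a]$ denote the truncation of $a$ to $[-2,2]$.

Group the vectors $w\in V$ by the signs of $\langle w,v_y\rangle-i\delta$, for $y\in J$ and integers $|i|\le2/\delta$. There are $r^{O(k)}$ groups. Choose a representative $w_0$ of each, and set $g(y)=[\langle w_0,v_y\rangle]$. Every $w$ in the group satisfies
$$\big|[\langle w,v_y\rangle]-g(y)\big|\le\delta\tag{3}$$
on $J$. The condition $[a]-[a']>\delta$ is the conjunction of $a-a'>\delta$, $a>\delta-2$ and $a'<2-\delta$. Hence the set where (3) fails is defined by six inequalities, and has measure at most $\delta$.

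We approximate the unit vector $e$ by the perceptron argument [12]. Start with $\tilde e=0$. While some $y\in J$ violates
$$|\langle e-\tilde e,v_y\rangle|\le1/(4B),\tag{4}$$
add $\pm v_y/(4B)$ to $\tilde e$, with the sign of that scalar product. Each step lowers $\|e-\tilde e\|^2$ by at least $1/(16B^2)$. There are thus at most $16B^2$ steps, and $r^{O(B^2)}$ possible outcomes. At the end, (4) holds on $J$, so it fails on a set of measure at most $\delta$.

Let $\pi(y)$ be the sign of $g(y)+\langle\tilde e,v_y\rangle$ if this number exceeds $1/(2B)$ in absolute value, and let $\pi(y)=0$ otherwise. Where (3) and (4) hold, the number is within $1/(2B)$ of
$$\hat f(y)=[\langle w,v_y\rangle]+\langle e,v_y\rangle .$$
The functions $\hat f$ and $f$ have the same sign everywhere, and they are equal wherever $|\hat f|<1$. This gives (i) when $\pi(y)\neq0$ and (ii) when $\pi(y)=0$. •

**Lemma 5.** *There are constants $r_0,C_0$ with the following property. Let $r\ge r_0$, and let $G$ be an integer with $1\le G\le r^{1/20}$. If $K\le c_0r^{1/5}$ and $\lambda\le r^{-C_0G^6}$, then $\Delta>G$.*

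*Proof.* Suppose that $\Delta\le G$. Put $k=1600G^2$. We take $C_0\ge8$, and $r_0$ so large that $416\,kG^2\le r$.

In this proof, $x$ is a random row conditioned on $\xi_x\le2G$, an event of probability at least $1/2$. We also add to $u_x$ an independent random vector that has a density and is small enough to preserve the signs outside $Q$. This perturbation is regarded as part of $x$. Lemma 2 is unaffected, since it does not use the length of $u_x$.

*Admissible families.* Call a family $(s_x)$ *admissible* if each $s_x$ is consistent with row $x$, and there are functions $s'_x$ in a common linear space of dimension at most $1/\lambda$ with
$$|s'_x|\le r,\qquad\mathbb E_y|s_x-s_x'|\le r^{-2}.$$
Expand $s'_x$ in an orthonormal basis $(\varphi_j)$ of that space. For unit vectors $\beta_y$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb E_x\|\mathbb E_yM_{x,y}s'_x(y)\beta_y\|^2\le r^2\sum_j\mathbb E_x\|\mathbb E_yM_{x,y}\varphi_j(y)\beta_y\|^2\le2r^2\lambda\le r^{-4}.$$
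The factor 2 accounts for the conditioning. Taking $\beta_y=b_y$ and $\beta_y=1$ in this bound, and using Lemma 2(c), we obtain
$$\big(\mathbb E_x\Phi(|s_x|)^2\big)^{1/2}\le4G+2/r,\qquad\mathbb E_{x,y}|s_x|\le4\varepsilon+2r^{-2}.\tag{5}$$

*The process.* We build functions $\sigma_x$ with values in $\{-1,0,1\}$ in rounds, starting from $\sigma_x=0$. Rows with the same $\sigma_x$ form a *class*. After $j$ rounds, $\sigma_x(y)$ will be either zero or the sign of $\langle u_x,v_y\rangle$, except on a set of measure at most $2j\delta$.

We check below that there are at most $r$ rounds and $r^{O(G^6)}$ classes, with an implied constant independent of $C_0$. For large $C_0$, setting $\sigma_x$ to zero on its exceptional set therefore gives an admissible family. By (5) and Lemma 2(a),
$$\mathbb E_x\Phi(|\sigma_x|)^2\le25G^2.\tag{6}$$
We shall increase the left side until (6) fails.

*One round.* Draw a class according to its probability, and let $U$ be the support of its function $\sigma$. Draw $x_1,\dots,x_k$ independently from this class. Their vectors are almost surely linearly independent. Let $\Pi$ be the projection onto their span, let $\ell(y)=\|\Pi v_y\|$, and put
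$$V_i=\operatorname{span}\{u_{x_j}:j\ne i\},\qquad f_i(y)=\langle u_{x_i},v_y\rangle/\operatorname{dist}(u_{x_i},V_i).$$
Every unit vector $\sum_ic_iu_{x_i}$ satisfies $|c_i|\operatorname{dist}(u_{x_i},V_i)\le1$. Taking the unit vector in the direction of $\Pi v_y$ shows that $\ell\le\sum_i|f_i|$. Since also $\ell\le1$,
$$\ell\le\sum_i\min(1,|f_i|).\tag{7}$$

Apply Lemma 4 to $V_i$ and $u_{x_i}$ twice, with $B=\sqrt k$ and with $B=k$. Each time, take the first suitable pair in the list. Let $P_i$ and $P_i'$ be the supports of the two resulting functions $\pi$. Using the data $\pi,g,e$ of the second application, define
$$s_i=\pi+kf_i\,(1-\mathbf 1_{P'_i}),\qquad s_i'(y)=\pi(y)+k\big(g(y)+\langle e,v_y\rangle\big)\big(1-\mathbf 1_{P'_i}(y)\big),$$
except that $s_i=0$ on the exceptional set. Then $s_i$ is consistent with row $x_i$. Moreover, $|s'_i|\le3k\le r$ and $\mathbb E_y|s_i-s'_i|\le7k\delta\le r^{-2}$.

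If we fix $V_i$ in every class and let $x_i$ vary, all the $s'_i$ lie in a space of dimension at most
$$(\text{number of classes})\cdot r^{O(k^2)}\cdot(r+1)\le1/\lambda,$$
again for large $C_0$. Thus (5) applies to $s_i$ for every such choice, and hence also on average over the choices. Below, $\mathbb E$ denotes expectation over the class and $x_1,\dots,x_k$.

Outside the two exceptional sets, whose total measure is at most $4\delta$, we have
$$\min(1,|f_i|)\le|s_i|,\qquad\min(1,|f_i|)\le\mathbf 1_{P_i}+k^{-1/2}\mathbf 1_{P'_i}+k^{-1}|s_i|.\tag{8}$$
By (5), (7) and the first bound in (8), $\mathbb E\,\mathbb E_y\ell\le k(4K+1)/r$. The last term in Lemma 2(b) therefore has expectation
$$\eta\le2Kk(4K+1)/\sqrt r\le3200\,(4c_0^2+c_0)\le1/32 .$$

Next, split $k=r\,\mathbb E_y\ell^2$ according to whether $y\in U$. By $\ell\le1$ and (7),
$$k\le r\,\mathbb E_y\mathbf 1_U\ell+\sum_ir\,\mathbb E_y(1-\mathbf 1_U)\min(1,|f_i|)\,\ell .$$
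Insert the second bound in (8), and apply Lemma 2(b) to $\mathbf 1_U$, $\mathbf 1_{P_i\setminus U}$, $\mathbf 1_{P'_i\setminus U}$ and $|s_i|$. Take expectations and divide by $k$. By symmetry in $i$,
$$1\le\frac{\mathbb E\Phi(\mathbf 1_U)+\mathbb E\Phi(|s_1|)}{\sqrt k}+\sqrt k\,\mathbb E\Phi(\mathbf 1_{P_1\setminus U})+\mathbb E\Phi(\mathbf 1_{P'_1\setminus U})+4\eta+4r\delta .$$
By (5) and (6), the first term is at most $10G/\sqrt k=1/4$. Also $4\eta+4r\delta\le1/4$. So one of the two middle terms is at least $1/4$, and consequently
$$\mathbb E\,\Phi(\mathbf 1_{P_1\setminus U})^2\ge\frac1{16k}\qquad\text{or}\qquad\mathbb E\,\Phi(\mathbf 1_{P_1'\setminus U})^2\ge\frac1{16}.\tag{9}$$

Choose an alternative that holds, and call its right side $a$. In each class, fix $V_1$ so that the inequality remains true on average over the class and $x_1$. Extend $\sigma_{x_1}$ outside $U$ by the corresponding function $\pi$. This adds at most $2\delta$ to the exceptional measure. By Lemma 2(a), the left side of (6) grows by at least $a$.

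The number of classes grows by a factor $r^{O(k)}$ in the first alternative, and by $r^{O(k^2)}$ in the second. In both cases the factor is $r^{O(k^2a)}$.

*Conclusion.* Stop as soon as the values $a$ sum to more than $25G^2$. Their sum is then at most $26G^2$. Hence there have been at most $416\,kG^2\le r$ rounds, and there are $r^{O(k^2G^2)}=r^{O(G^6)}$ classes, as claimed. So (6) still applies, which is a contradiction. •

*Proof of Theorem 4.* Factor an optimal matrix $W$, and let $Q$ be its set of wrong signs. This gives an instance, because $n\ge F^2\ge r$, and $\widetilde{\mathcal R}_M(r)=Kmn/r$. We may assume $K\le c_0r^{1/5}$, since otherwise we are done. Lemma 1 preserves this assumption, and after $j$ applications we have $\lambda\le3^j/F$.

While $3^j\le F/(4r)$, Lemmas 1 and 3 lower $K$ by at least $1/72$ per step, and $K$ cannot become negative. The original instance also has $K\ge1/4$ by Lemma 3. Together these facts give
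$$K=\Omega(\log(F/r)).\tag{10}$$

Put $L=\log F/\log r$. If $r<r_0$ or $L<2C_0$, then (10) proves the theorem. It also does so if $L\ge2C_0$ and $L>r^{3/10}$, since then $\log(F/r)\ge L/2\ge r^{1/5}/2$.

In the remaining case, let $G=\lfloor(L/(2C_0))^{1/6}\rfloor$. Then $1\le G\le r^{1/20}$ and $r^{C_0G^6}\le\sqrt F$. While $3^j\le\sqrt F$, Lemmas 1 and 5 lower $K$ by at least $G/18$ per step. The original instance therefore has $K=\Omega(G\log F)=\Omega(L^{1/6}\log F)$. •

A Hadamard matrix has $F=\sqrt N$, so we obtain

**Corollary 1.** *For every $N\times N$ Hadamard matrix $H$ and $\log^6N\le r\le N^{0.49}$,*
$$\mathcal R_H(r)\ \ge\ \widetilde{\mathcal R}_H(r)\ =\ \Omega\Big(\frac{N^2\log N}{r}\Big(\frac{\log N}{\log r}\Big)^{1/6}\Big).$$

## 4 Low-Dimensional Arrangements with Almost Optimal Margin

Let $H_n$ be the Sylvester–Hadamard matrix of order $N=2^n$. Its largest possible minimal margin is $1/\sqrt N$ [5]. For even $n$, Forster and Simon [6] represented it in dimension $3^{n/2}$, without controlling the margin. Random projections preserve an almost optimal margin $\gamma$ in dimension $O(\gamma^{-2}\log N)$ [3], which is of no help here. Malykhin [11] approximated $H_n$ in the mean by matrices of rank $N^{1-\Omega(1)}$, but such approximations need not have the right signs.

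**Theorem 5.** *For even $n$ and $0<\varepsilon<1$, the matrix $H_n$ has an arrangement of dimension at most $3\cdot3^{n/2}/\varepsilon$ and minimal margin at least $(1-\varepsilon)/\sqrt N$.*

*Proof.* Put $k=n/2$. Let $O$ be the $4\times4$ matrix with $1/2$ on the diagonal and $-1/2$ elsewhere. It is symmetric, and $O^2=I$. Negating the first row and column of $H_2$ and exchanging its two middle rows gives $2O$. It therefore suffices to represent the sign pattern of $T=O^{\otimes k}$.

For $g\in\mathbb F_2^k$ of Hamming weight $|g|$, put $O^g=O^{g_1}\otimes\cdots\otimes O^{g_k}$. Given a linear code $C\subseteq\mathbb F_2^k$, define
$$\Pi=\frac1{|C|}\sum_{g\in C}O^g,\qquad Z=\sum_{g\in C}2^{-|g|}.$$
Then $\Pi$ is an orthogonal projection that commutes with $T$. All its diagonal entries equal $Z/|C|$, so its rank is $d=NZ/|C|$. With $e_x$ denoting the standard basis vectors,
$$u_x=\sqrt{|C|/Z}\;\Pi e_x,\qquad v_y=\sqrt{|C|/Z}\;T\Pi e_y$$
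are unit vectors in the range of $\Pi$, and
$$\langle u_x,v_y\rangle=\frac1Z\sum_{g\in C}(TO^g)_{x,y}.$$
The matrix $TO^g$ arises from $T$ by replacing some factors $O$ with $I$. Since $O$ has a positive diagonal, each entry of $TO^g$ is zero or has the sign of the corresponding entry of $T$. The term $g=0$ has absolute value $1/\sqrt N$. Hence all signs are correct, and the margin is at least $1/(Z\sqrt N)$.

If $\varepsilon(4/3)^k<1$, take $C=\{0\}$. Otherwise let $j$ be the largest integer with $2^j\le\varepsilon(4/3)^k$, and use the standard random coding argument. A random code of dimension $j$ contains each nonzero word with probability at most $2^{j-k}$. So some such code has
$$Z\le1+2^j(3/4)^k\le1+\varepsilon .$$
For this code, $d\le N/2^j+3^k\le3\cdot3^k/\varepsilon$. •

Some dependence on $\varepsilon$ is unavoidable.

**Theorem 6.** *Let $H$ be a Hadamard matrix of order $N\ge4$, and let $0\le\varepsilon\le1/4$. Every arrangement for $H$ with minimal margin at least $(1-\varepsilon)/\sqrt N$ has dimension $d\ge N/(1-\varepsilon+\varepsilon\sqrt N)$.*

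*Proof.* Let $\lambda=1/\sqrt N$, $\gamma=(1-\varepsilon)\lambda$ and $W_{x,y}=\langle u_x,v_y\rangle$. The average margin $a=\mathbb E_{x,y}H_{x,y}W_{x,y}$ is at most $\lambda$, by (1). The singular values of $W$ sum to at most $\sqrt d\,\|W\|_{\mathrm F}$, so $a^2\le\lambda^2d\,\mathbb E_{x,y}W_{x,y}^2$. From $\gamma\le|W_{x,y}|\le1$ we get $\mathbb E_{x,y}W_{x,y}^2\le(1+\gamma)a-\gamma$. Thus
$$\frac1{\lambda^2d}\le\frac{1+\gamma}{a}-\frac{\gamma}{a^2}.$$
The right side increases with $a$ up to $2\gamma/(1+\gamma)$, which is at least $\lambda$. Substituting $a=\lambda$ gives $1/d\le\varepsilon\lambda+(1-\varepsilon)\lambda^2$. •

For even $n\ge4$, the repetition code attains this bound exactly, with dimension $(N+\sqrt N)/2$ and margin $1/(\sqrt N+1)$.

## 5 Open Problems

We have no reason to believe that the exponent $1/6$ in Theorem 4 is optimal. Does every Hadamard matrix have sign rigidity $\Omega((N^2/r)\log^2N)$ in the range of Corollary 1? Our argument requires the wrong signs to be sparse, and it gives no superlogarithmic dimension bound when a constant fraction of them is allowed. Finally, the least dimension in which $H_n$ ($n$ even) has margin $0.99/\sqrt N$ lies between $\Omega(2^{n/2})$ and $O(3^{n/2})$. We do not know its exponent.
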